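# Efficient Higher-Order Generalization Bounds: Sharp Limits on Certifying Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a PAC-Bayes posterior is a probabilistic program, its KL divergence from the prior cannot in general be evaluated. Warrell and Gerstein proposed two substitutes: a variational upper bound on the divergence, and a complexity measure learned from auxiliary data. Here, we determine how far these can be improved by any polynomial-time procedure that reads the program's code. Under the SXDH assumption, we construct programs of small divergence on which no efficient valid bound beats the better of the variational bound and the ordinary test-set bound. This is sharp up to an additive term in the complexity, of the order of the security parameter. Further, under DDH, we give one deterministic efficient learner, and tasks on which its posterior *equals* the prior. With $N$ examples the exact PAC-Bayes bound is $O(\log N/N)$, yet every efficient bound is essentially vacuous, even if it need only be valid for that learner. Finally, under LWE, a polynomial separation persists for linear classifiers with a Gaussian prior.

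## 1 Introduction

Warrell and Gerstein [21] treat generalization bounds as programs whose inputs include other programs. Their posteriors generate weights by passing latent noise through a network, which makes the KL term of a PAC-Bayes bound intractable. Their *variational bounds* replace this term by an upper bound built from an auxiliary inference program [15]. Their *second-order complexity bounds* instead train a classifier to recognize models that overfit, using auxiliary samples or other tasks. Both approaches leave room for refinement: one may search for better inference programs, add importance weighting [18], or give the learned classifier richer features. We ask how much all efficient refinements together can gain.

Existing lower bounds do not answer this. Entropy is hard to certify from samples [10], and approximating it from a sampler's code is complete for non-interactive statistical zero knowledge [6]. However, a generalization bound need not estimate any entropy. Gastpar et al. [4,5] show that certain learners have no tight bounds, but their obstruction is information-theoretic and disappears when the exact PAC-Bayes bound is tight. The closest work is by Moitra, Mossel and Sandon [12]. Assuming indistinguishability obfuscation and unique signatures, they give a learner that secretly chooses between a perfect model and one of error $1/2$, with no efficient test able to tell which. Their learner relies on private randomness. Their result does not compare efficient bounds with PAC-Bayes bounds, or identify the best efficient bound.

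In light of the above, we first prove a matching lower bound. There are programs with divergence $\log q$ and variational complexity $p\log q$, where $p$ may be any polynomial in $\log q$, on which an efficient bound can recover at most $3\log q$ nats of the difference. Beyond that point, it certifies no more often than a binomial test on its auxiliary sample. We then show that hardness needs neither obfuscation nor secrecy on the learner's part. It holds for a public deterministic learner, which the bound may rerun at will, and at divergence exactly zero. Even a bound tailored to this learner can reduce the slack of the variational bound by at most a factor $\sqrt e$, in the regime of small slack.

Several ingredients are borrowed. We hide ranks in the exponent as in [2,14], use orthogonal subspaces in paired groups as in [13], and derive hardness of certification from an undetectable planted solution as in [1]. Placing a secret key in each data point comes from adaptive data analysis [7], and we combine it with Shamir's secret sharing [17]. Our linear example uses Regev's encryption scheme [16] and the Gaussian "pancake" distributions of [3,20].

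We begin with our notation and assumptions, and then define efficient higher-order bounds. We next prove the lower bounds for general and for learner-specific bounds. We close by evaluating them in concrete regimes, and by treating linear classifiers.

## 2 Preliminaries: Programs and Hardness Assumptions

All objects are indexed by a security parameter $\kappa$. *Efficient* means computable by circuits of size polynomial in $\kappa$, and $\mathrm{negl}$ denotes a quantity $\kappa^{-\omega(1)}$. Two distributions are *indistinguishable* if every efficient test has negligible advantage. Samplers may use rejection sampling with polynomial expected cost. Logarithms are natural, and $\mathrm{kl}(a\|b)$ is the divergence between Bernoulli laws.

**Groups.** Let $G$ have prime order $q\in(2^{\kappa-1},2^\kappa)$ and generator $g$, with efficient operations and unique encodings. We write $[t]=g^t$, entrywise for vectors and matrices. The *decisional Diffie–Hellman* (DDH) assumption states that $([a],[b],[ab])$ is indistinguishable from uniform, for uniform $a,b$. The *symmetric external Diffie–Hellman* (SXDH) assumption states that DDH holds in two such groups $G_1,G_2$ that have an efficient pairing $([a]_1,[b]_2)\mapsto[ab]_T$ into a third group $G_T$. We use the following known consequence.

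**Lemma 1** (Rank Hiding [2]). *Assume DDH in $G$, and let $k,l$ be polynomially bounded. For uniform $\alpha\in\mathbb Z_q^k$, $\beta\in\mathbb Z_q^l$ and $M\in\mathbb Z_q^{k\times l}$, the matrices $[\alpha\beta^\top]$ and $[M]$ are indistinguishable.*

We also recall that a uniform square matrix over $\mathbb Z_q$ is singular with probability at most $1/(q-1)$.

For a multiple $r\in(0,1)$ of $1/q$, let $B_r$ consist of the $rq$ group elements with the lexicographically smallest encodings. Membership requires one comparison with a hard-wired string. Let $\nu_{b,r}$ be the law that is uniform on $B_r$ with probability $b$, and uniform on its complement otherwise. Its divergence from the uniform law is $\mathrm{kl}(b\|r)$.

**Lattices.** We use *learning with errors* (LWE) in the following form. For every polynomially bounded $m>\kappa$, there are a polynomially bounded modulus $q\ge32m$ and an efficiently samplable law $\chi$ on integers of absolute value at most $q/(32m)$, such that $(A,s^\top A+\eta^\top)$ is indistinguishable from uniform. Here $A\in\mathbb Z_q^{\kappa\times m}$ and $s\in\{\pm1\}^\kappa$ are uniform, and $\eta\sim\chi^m$. This is binary-secret LWE, which follows from standard LWE with arbitrary polynomial modulus-to-noise ratio [11,16].

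## 3 Efficient Higher-order Generalization Bounds

**Stochastic classifier models.** Let $(f_\theta)_{\theta\in\Theta}$ be binary classifiers with a prior $\pi$. A *posterior program* draws a latent variable $z\sim\zeta$ and then $\theta\sim\rho(\cdot|z)$. We write $\rho$ both for the program and for the law of $\theta$. A *task* is a distribution $D$ on labeled examples, from which we draw a training sample $S\sim D^N$, with $N\ge8$, and an independent auxiliary sample $S'\sim D^n$. We write $R(\rho)$ and $\hat R(\rho)$ for the Gibbs risks on $D$ and on $S$.

Given an inference program $h(z|\theta)$, the *variational complexity* used in [21, Theorem 1] is

$$
K=\mathbb E\log\frac{\zeta(z)\rho(\theta|z)}{h(z|\theta)\pi(\theta)}
=\mathrm{KL}(\rho\|\pi)+\mathbb E_\theta\,\mathrm{KL}\big(\rho(\cdot|\theta)\,\|\,h(\cdot|\theta)\big). \tag{1}
$$

Our programs come with $h=\zeta$, for which $K=\mathbb E_z\mathrm{KL}(\rho(\cdot|z)\|\pi)$. A bound is free to search for a better $h$.

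**Generalization bounds.** We fix $\delta\in(0,1)$ throughout.

**Definition 1** (Efficient Higher-order Bound). *An efficient higher-order bound is a random polynomial-size circuit $\phi$, drawn independently of the task and samples, which maps the text of a program and the samples $S,S'$ to a number. A learner $\mathcal A$ is any map, possibly randomized, from $S$ to posterior programs. We call $\phi$ valid for $\mathcal A$ if, for every task,*

$$
P\big[\phi(\mathcal A(S),S,S')<R(\mathcal A(S))\big]\le\delta .
$$

*We call $\phi$ valid if it is valid for every learner.*

The circuit may train inference programs, priors and generalization classifiers. It may itself result from unlimited meta-learning on independent tasks. Hence, the definition covers any efficient implementation of a valid per-task bound in the framework of [21].

We compare against three bounds. The PAC-Bayes-kl inequality [9] states that, with probability at least $1-\delta$, every $\rho$ satisfies $R(\rho)\le\phi^{\rm KL}$, where

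$$
\phi^{\rm KL}=\sup\Big\{t\le 1:\ N\,\mathrm{kl}(\hat R(\rho)\|t)\le \mathrm{KL}(\rho\|\pi)+\log(2\sqrt N/\delta)\Big\}. \tag{2}
$$

Replacing the divergence by $K$ gives the *variational bound* $\phi^{\rm var}$. When the integrand in Eq. 1 is efficiently computable and polynomially bounded, $K$ and $\hat R$ can be estimated by sampling to any inverse-polynomial accuracy.

The third is the *test-set bound* [8], which uses only $n$ independent loss bits measured on $S'$. By the Neyman–Pearson lemma, when the true risk is $r<r'$, its randomized form certifies $R<r'$ with probability

$$
\beta_n(r,r')=\max\Big\{\mathbb E_{\mathrm{Ber}(r)^n}\psi\ :\ \psi:\{0,1\}^n\to[0,1],\ \ \mathbb E_{\mathrm{Ber}(r')^n}\psi\le\delta\Big\}. \tag{3}
$$

In particular, $\beta_0=\delta$.

### 3.1 Optimality of Variational Bounds

The variational bound certifies $R<r'$ as soon as $\hat R<r'$ and $N\,\mathrm{kl}(\hat R\|r')>K+\log(2\sqrt N/\delta)$. We show that just below this threshold, no efficient bound outperforms the test-set bound.

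**Theorem 1** (Optimality of the Variational Bound). *Assume SXDH. Let $N$, $n\ge0$ and $p\ge4$ be polynomially bounded. Let $0\le r<r'<1$ be multiples of $1/q$, with $1/(1-r')$ polynomially bounded. There are an efficient classifier family with a uniform prior, and an efficiently samplable distribution over pairs $(D,\rho)$, each satisfying*

$$
R(\rho)=r,\qquad \mathrm{KL}(\rho\|\pi)=\log q,\qquad K=p\log q,
$$

*such that every efficient valid higher-order bound obeys*

$$
P\Big[\phi(\rho,S,S')<r'\ \text{ and }\ N\,\mathrm{kl}(\hat R(\rho)\|r')\le K-3\log q\Big]\le\beta_n(r,r')+\mathrm{negl}. \tag{4}
$$

*Proof.* Let the inputs lie in $G_1^p$ and the parameters in $\Theta=G_2^p$, and let all labels be $0$. Write $\ell(t)=\mathbf 1\{[t]_T\in B_{r'}\}$, and define

$$
f_{[w]_2}([v]_1)=\ell(\langle v,w\rangle).
$$

This can be evaluated with $p$ pairings. Let $\nu$ be the law of $t\in\mathbb Z_q$ for which $[t]_T\sim\nu_{r,r'}$. Then $\ell(t)$ has mean $r$ under $\nu$, and mean $r'$ under the uniform law. Under both laws, $t$ is uniform given $\ell(t)$.

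For $w\in\mathbb Z_q^p$ and $C\in\mathbb Z_q^{p\times(p-1)}$, let $\rho_{w,C}$ be the program that draws a uniform $z\in\mathbb Z_q^{p-1}$ and returns $[w+Cz]_2$. Its text contains only $[w]_2$ and $[C]_2$.

To generate an instance, draw $(a,w)$ uniformly subject to $\langle a,w\rangle=1$. Let the columns of $C$ be a uniform basis of $a^\perp$, and let $D$ be the law of $[ta]_1$ with $t\sim\nu$. The exponent returned by $\rho=\rho_{w,C}$ is uniform on the hyperplane $\langle a,\cdot\rangle=1$, so $\mathrm{KL}(\rho\|\pi)=\log q$. Every classifier in its support has loss $\ell(t)$ on $[ta]_1$, so $R(\rho)=r$. Since $\theta$ is a function of $z$, we have $K=\log|\Theta|=p\log q$.

Let $E$ be the event in Eq. 4. We follow its probability through four experiments. In each, the triple $(a,u,w)$ is uniform subject to $\langle a,w\rangle=1$, $\langle a,u\rangle=0$ and $u\ne0$. The vector $c\in\mathbb Z_q^{p-1}$ is uniform, and $t_1,\dots,t_{N+n}$ are independent. The bound receives $\rho_{w,C}$ and the inputs $[v_i]_1$, chosen as follows.

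| | $C$ | $v_i$ | law of $t_i$ |
|---|---|---|---|
| $H_0$ | uniform basis of $a^\perp$ | $t_ia$ | $\nu$ |
| $H_1$ | $uc^\top$ | $t_ia$ | $\nu$ |
| $H_2$ | $uc^\top$ | uniform on $\{v\in u^\perp:\langle v,w\rangle=t_i\}$ | $\nu$ |
| $H_3$ | $uc^\top$ | as in $H_2$ | $\nu$ on $S$, uniform on $S'$ |

The pair $(a,w)$ is uniform subject to $\langle a,w\rangle=1$, so $H_0$ is the experiment of the theorem. The pair $(u,w)$ is uniform among linearly independent pairs. In every experiment $v_i^\top C=0$, so $N\hat R$ equals the number $k$ of training errors of $f_{[w]_2}$. Thus $E$ is efficiently decidable, once the admissible values of $k$ are hard-wired.

*Step 1: $H_0$ and $H_1$ are indistinguishable.* Given a $(p-1)\times(p-1)$ challenge $[M]_2$ from Lemma 1, draw $(a,w)$ and the inputs $t_ia$. Choose a basis matrix $Q$ of $a^\perp$, and set $[C]_2=[QM]_2$. If $M$ is uniform, then $C$ is a uniform basis of $a^\perp$ unless $M$ is singular. If $M=\alpha c^\top$, then $C=uc^\top$ with $u=Q\alpha$ uniform on $a^\perp$. The two cases are therefore within total variation $O(1/q)$ of $H_0$ and $H_1$.

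*Step 2: $H_1$ and $H_2$ are indistinguishable.* Draw $(u,w,c)$, which determine the program, and choose a basis matrix $Q$ of $u^\perp$. Take a challenge $[M]_1$ with $p-1$ rows and $(N+n)\lceil\kappa/(1-r')\rceil$ columns, and use the columns of $[QM]_1$ as candidate inputs.

If $M$ is uniform, the candidates are independent and uniform on $u^\perp$. If $M=\alpha\beta^\top$, then $\langle Q\alpha,w\rangle\ne0$ except with probability $1/q$. In that case $a=Q\alpha/\langle Q\alpha,w\rangle$ has the correct conditional law given $(u,w)$, and the candidates are independent uniform multiples of $a$.

For each candidate $[v]_1$, compute $\ell(\langle v,w\rangle)$ using the pairing. Accept the candidate with probability $1$ if this is $0$, and with probability $\frac{r(1-r')}{r'(1-r)}$ otherwise. Accepted candidates have $\langle v,w\rangle\sim\nu$, and their law given this value is unchanged. Each candidate is accepted with probability at least $1-r'$, so we obtain $N+n$ inputs except with probability $(N+n)e^{-\kappa}$. Up to negligible error, the two cases give $H_2$ and $H_1$.

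*Step 3: $P_{H_3}(E)\le\delta+\mathrm{negl}$.* Let $D_u$ be the task with $v$ uniform on $u^\perp$, and let $W=\mathbb Z_q^p\setminus\mathrm{span}(u)$. Consider the following learner $\mathcal A_u$. It draws $k\sim\mathrm{Bin}(N,r)$ and a uniform $c$. It picks $w$ uniformly among the elements of $W$ that make exactly $k$ errors on $S$, or arbitrarily in $W$ if there are none. It returns $\rho_{w,uc^\top}$.

For $w\in W$, the functional $\langle\cdot,w\rangle$ is nonzero on $u^\perp$. Hence, the output of $\mathcal A_u$ always has risk exactly $r'$ on $D_u$, and validity gives $P[\phi<r']\le\delta$ for this learner and task.

We compare this experiment with $H_3$, conditionally on $u$ and on a value $k$ with $N\,\mathrm{kl}(k/N\|r')\le(p-3)\log q$. Other values of $k$ do not contribute to $E$. In both experiments $k\sim\mathrm{Bin}(N,r)$, while $c$ and $S'\sim D_u^n$ are independent of $(k,w,S)$. It remains to compare the laws of $(w,S)$.

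Let $X_w$ indicate that $w$ makes exactly $k$ errors on $S$. Under $D_u^N$, the standard lower bound on binomial probabilities gives

$$
\mathbb EX_w=P_k:=P[\mathrm{Bin}(N,r')=k]\ge\frac{e^{-N\mathrm{kl}(k/N\|r')}}{N+1}\ge\frac{q^{3-p}}{N+1}.
$$

Set $Z(S)=\sum_{w\in W}X_w/(|W|P_k)$, which has mean $1$. In $H_3$, the pair $(w,S)$ has probability $D_u^N(S)X_w/(|W|P_k)$. Thus $S$ has law $Z\cdot D_u^N$, and given $S$, the vector $w$ is chosen exactly as $\mathcal A_u$ chooses it. The total variation distance is therefore $\frac12\mathbb E|Z-1|\le\frac12\sqrt{\mathrm{Var}\,Z}$.

If $w'\notin\mathrm{span}(u,w)$, then $w$ and $w'$ define linearly independent functionals on $u^\perp$, so $X_w$ and $X_{w'}$ are independent. The remaining pairs form a fraction $(q^2-q)/(q^p-q)\le q^{2-p}$ of $W^2$, and each has covariance at most $P_k$. Hence

$$
\mathrm{Var}\,Z\le\frac{q^{2-p}}{P_k}\le\frac{N+1}{q}.
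$$

Averaging over $u$ and $k$ gives $P_{H_3}(E)\le\delta+\epsilon$, where $\epsilon=\sqrt{(N+1)/q}$.

*Step 4: the auxiliary sample.* The $n$ auxiliary loss bits have law $\mathrm{Ber}(r)^n$ in $H_2$, and $\mathrm{Ber}(r')^n$ in $H_3$. Given these bits, the two experiments coincide. Let $\psi$ be the conditional probability of $E$. By Step 3, the function $\psi\delta/(\delta+\epsilon)$ is feasible in Eq. 3, so

$$
P_{H_2}(E)\le(1+\epsilon/\delta)\,\beta_n(r,r').
$$

Steps 1 and 2 transfer this inequality to $H_0$, with negligible loss. $\square$

We note that for large $\kappa$ the upper and lower thresholds differ by at most $4\log q$ nats, a fraction $4/p$ of $K$. The theorem thus identifies both the functional form and the leading constant of the best efficient bound on these instances. Appendix B transfers the construction to the network programs of [21], with Gaussian latent variables and Gaussian weight noise.

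### 3.2 Learner-specific and Second-order Complexity Bounds

Theorem 1 uses validity for a learner that performs exhaustive search. A bound might hope to escape it by committing to a single efficient learner, as the meta-learned bound of [21, Theorem 3] does during training. If that learner is deterministic, the bound can reproduce everything it does. We must then hide the difference between good and bad tasks from the learner as well. In this subsection we take $n=0$.

**Key systems.** A *key system* consists of efficiently samplable public parameters $pp$, secret keys $sk_1,\dots,sk_L$ that are i.i.d. and independent of $pp$, and public keys $pk_1,\dots,pk_L$. In *type 1*, each $pk_j$ is generated from $(pp,sk_j)$ with fresh randomness. In *type 0*, the public keys are uniform and independent of everything else. We require that $(pp,pk_1,\dots,pk_L)$ be indistinguishable between the two types.

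Encode the public keys as elements of a binary field $\mathbb F$ with $|\mathbb F|\ge2^\kappa$. To generate a task of either type, draw the keys, and for each $j$ draw a uniform polynomial $P_j$ of degree less than $N$ with $P_j(0)=pk_j$. An example from this task has label $0$ and input

$$
x=\big(pp,\ j,\ sk_j,\ \xi,\ (P_k(\xi))_{k\ne j}\big), \tag{5}
$$

where the *slot* $j\in\{1,\dots,L\}$ and the point $\xi\in\mathbb F\setminus\{0\}$ are uniform.

If the $N$ points $\xi$ in $S$ are distinct, let $J$ be the set of slots absent from $S$. Otherwise, which happens with negligible probability, let $J=\emptyset$. A sample of size $N$ then reveals one key for each slot, but never both.

**Lemma 2** (Key Splitting). *The keys $(pk_j)_{j\in J}$ can be computed from $S$ deterministically and efficiently. Samples of size $N$ from random tasks of types 0 and 1 are indistinguishable.*

*Proof.* For $j\in J$, the sample contains the values of $P_j$ at $N$ distinct points, so interpolation gives $pk_j$.

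For the second claim, we simulate $S$ from $(pp,pk_1,\dots,pk_L)$. First draw the slots and points. For each absent slot, draw $P_j$ with constant term $pk_j$. For each slot that occurs, draw a fresh secret key, and draw $P_j$ with constant term $0$.

This simulation is exact in both types. If slot $j$ occurs, then $S$ contains at most $N-1$ values of $P_j$, all at nonzero points, and their joint law does not depend on $P_j(0)$. Moreover, the secret keys of the occurring slots are jointly independent of $pp$ and the public keys of the absent slots. A test distinguishing the samples would therefore distinguish the two types of key system. $\square$

**Theorem 2** (Learner-specific Lower Bound). *Assume DDH. Let $N$ and $L$ be polynomially bounded. Let $0<r<b\le1$ be multiples of $1/q$, with $1/r$ and $1/(1-r)$ polynomially bounded. There are an efficient classifier family with a uniform prior, a deterministic efficient learner $\mathcal A$, and a key system with the following properties. On a random task of type 0, except with negligible probability, $\rho=\mathcal A(S)$ satisfies*

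$$
\mathrm{KL}(\rho\|\pi)=0,\qquad R(\rho)=\hat R(\rho)=r,\qquad K=\log q+|J|\,\mathrm{kl}(b\|r).
$$

*On the same tasks, every efficient bound that is valid for $\mathcal A$ obeys*

$$
P\Big[\phi(\rho,S)<r+(b-r)\frac{|J|}{L}\Big]\le\delta+\mathrm{negl}. \tag{6}
$$

*Proof.* Let $pp=[M_0]$ for a uniform $M_0\in\mathbb Z_q^{L+1}$, and let $sk_j=s_j\in\mathbb Z_q$ be uniform. Let $pk_j=[M_j]$, where $M_j$ is uniform in type 0 and $M_j=s_jM_0$ in type 1. In type 1, the matrix with rows $M_0,\dots,M_L$ is within total variation $1/q$ of the matrix $\alpha\beta^\top$ in Lemma 1. Hence, this is a key system.

Let $\Theta=G^{L+1}$, and for $x$ as in Eq. 5 define

$$
f_\theta(x)=\mathbf 1\{\theta_j\theta_0^{-s_j}\in B_r\}.
$$

Under the prior, every input has loss probability exactly $r$.

The learner recovers $(pk_j)_{j\in J}$ by Lemma 2, and returns the prior if the sample is malformed. Otherwise it returns the following program. Draw a uniform $z\in\mathbb Z_q^{L+1}$ and independent $\eta_j\sim\nu_{b,r}$, and set

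$$
\theta_0=[\langle M_0,z\rangle],\qquad \theta_j=[\langle M_j,z\rangle]\cdot\eta_j\quad(j\in J).
$$

The remaining coordinates are drawn independently and uniformly. Given $z$, the coordinate $\theta_0$ is fixed, and each $\theta_j$ with $j\in J$ follows a translate of $\nu_{b,r}$. This gives the stated value of $K$.

In type 0, the matrix with rows $M_0,\dots,M_L$ is invertible except with probability $1/(q-1)$. The values $\langle M_j,z\rangle$ are then independent and uniform. Thus $\rho=\pi$, and both risks equal $r$.

In type 1, we have $\theta_j\theta_0^{-s_j}=\eta_j$ for $j\in J$. These slots have loss probability $b$, and the others have loss probability $r$. Hence

$$
\hat R(\rho)=r,\qquad R(\rho)=r+(b-r)|J|/L. \tag{7}
$$

By validity for $\mathcal A$, the event in Eq. 6 has probability at most $\delta$ in type 1. It is efficiently decidable from $S$, so Lemma 2 bounds its probability in type 0 by $\delta+\mathrm{negl}$. $\square$

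## 4 Results

### 4.1 Regimes of the Lower Bounds

**Learned complexity against a test set.** In Theorem 1, take $p=N+3$. Since $r'\in[1/q,1-1/q]$, we have $\mathrm{kl}(\hat R\|r')\le\log q$, and the second condition in Eq. 4 always holds. No efficient use of the code and the two samples then certifies $R<r'$ more often than the test-set bound on $S'$ alone, up to a negligible term. This includes every efficient valid second-order complexity bound, whatever features it uses. The exact bound $\phi^{\rm KL}$ has slack $O(\sqrt{\kappa/N})$, where $N$ may exceed $n$ and $\kappa$ by any polynomial factor.

**Vacuous bounds at zero divergence.** In Theorem 2, take $N\ge\kappa$, $L=N^2$, $b=1$ and $r=\lceil q/N\rceil/q$. Then $|J|/L\ge1-1/N$ except with negligible probability. With probability at least $1-\delta-\mathrm{negl}$, any given efficient bound valid for $\mathcal A$ therefore satisfies

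$$
\phi\ge1-\frac1N,\qquad\text{while}\qquad\phi^{\rm KL}=O\Big(\frac{\log N}{N}\Big).
$$

**Generalization classifiers.** Keep these parameters, choose the type of the task by a fair coin, and draw $\theta\sim\mathcal A(S)$. A generalization classifier in the sense of [21] tries to predict

$$
I=\mathbf 1\{R(f_\theta)-\hat R(f_\theta)>1/2\}.
$$

Up to negligible terms, Markov's inequality gives $P[I=1]\le2r$ in type 0. In type 1, we have $R(f_\theta)\ge1-1/N$ and $P[\hat R(f_\theta)\ge1/4]\le4r$. So $I$ equals the type except with probability $O(1/N)$.

By Lemma 2, every efficient classifier of $(\theta,S)$ has error at least $1/2-O(1/N)$, however many independent tasks it was trained on. In contrast, Eq. 7 shows that $\rho\ne\pi$ in type 1, so the single feature $\mathbf 1\{\mathrm{KL}(\rho\|\pi)>0\}$ has error $O(1/N)$.

**Small slack.** In Theorem 2, take $L=N$, let $r$ converge to a point of $(0,1)$, and let $b=r+\gamma$, where $\gamma\to0$ and $N\gamma^2/\kappa\to\infty$. We have $|J|/N\to1/e$ in probability, by the bounded differences inequality. Expanding $\mathrm{kl}$ to second order gives

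$$
K=(1+o(1))\frac{N\gamma^2}{2e\,r(1-r)},\qquad \phi^{\rm var}-r=(1+o(1))\frac{\gamma}{\sqrt e}.
$$

Eq. 6 forces $\phi-r\ge(1-o(1))\gamma/e$ with probability at least $1-\delta-o(1)$. Knowing the learner thus improves the variational slack by a factor of at most $\sqrt e+o(1)$, although $\phi^{\rm KL}-r=o(\gamma)$.

### 4.2 Linear Classifiers with a Gaussian Prior

The classifiers above perform group operations. A separation remains for $f_\theta(x)=\mathbf 1\{\langle\theta,x\rangle>0\}$ with prior $\pi=\mathcal N(0,I)$, even when the posterior is essentially a shifted Gaussian. We write $\Phi$ for the normal distribution function, and $\mathbf e_j$ for coordinate vectors. The proof is in Appendix A.

**Theorem 3** (Linear Classifiers). *Assume LWE, take $n=0$, and fix $\mu>0$ and $\varepsilon\in(0,1/2)$. Let $N=\kappa^{\lceil4/\varepsilon\rceil}$. In dimension $2N+\kappa+1$, there are a deterministic efficient learner $\mathcal A$, an efficiently samplable distribution over tasks, and a number $r=\Phi(-\mu)+o(1)$ with the following properties. Except with negligible probability, $\rho=\mathcal A(S)$ has negligible divergence from $\mathcal N(\mu\mathbf e_0,I)$, and*

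$$
\mathrm{KL}(\rho\|\pi)=\mu^2/2+\mathrm{negl},\qquad R(\rho)=r\pm\mathrm{negl},\qquad\phi^{\rm KL}=r+O\big(\sqrt{\log N/N}\big).
$$

*Yet every efficient bound valid for $\mathcal A$ is at least $r+N^{-\varepsilon}$ with probability at least $1-\delta-\mathrm{negl}$.*

## 5 Discussion

We have shown that the cost of making a PAC-Bayes bound computable can be unavoidable. In the worst case, the variational complexity of [21], used in the kl inequality and supplemented by a test set, leaves essentially no room for efficient improvement. The obstruction is computational, since the exact PAC-Bayes bound is close to the true risk in all the regimes of Section 4. Some hardness assumption is also necessary for our discrete programs: with an NP oracle, approximate counting [19] estimates $\rho(\theta)$, and hence the divergence.

Our results have limits. The tasks are cryptographic constructions, so they do not contradict the empirical success of learned complexity measures reported in [21]. They show that a general guarantee of such success must restrict the tasks, the learner or the programs. Further, Theorems 2 and 3 allow no auxiliary data from the same task, because one extra example reveals both keys of a slot. Theorem 1 allows auxiliary data, but requires validity for all learners. We leave open the best learner-specific bound in the presence of auxiliary data, and whether the factor $\sqrt e$ can be reduced to $1$.

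## Appendices

### A Linear Classifiers

We provide here the proof of Theorem 3.

*Proof.* Set

$$
L=2N,\qquad m=\kappa(\kappa+L),\qquad\Lambda=\kappa^2,\qquad\Delta=\sqrt{\kappa^2+\kappa+1},\qquad r=\Phi(-\mu\kappa/\Delta).
$$

Take $q$ and $\chi$ from the LWE assumption. Rescaling $\theta$ changes neither predictions nor divergences, so we work with the prior $\mathcal N(0,\Lambda^2I)$. Let $\varphi$ be the density of $\mathcal N(0,\Lambda^2)$. By Poisson summation, uniformly in $t$,

$$
\sum_{k\in\mathbb Z}\varphi(t+k)=1+O\big(e^{-2\pi^2\Lambda^2}\big). \tag{8}
$$

*Tasks.* Let $pp=A$ and $sk_j=s_j\in\{\pm1\}^\kappa$, with $pk_j=s_j^\top A+\eta_j^\top$ in type 1. Applying LWE to one key at a time shows that this is a key system. Write $\theta=(\theta_0,u,v)\in\mathbb R\times\mathbb R^\kappa\times\mathbb R^L$. We represent the input in Eq. 5 by

$$
x=\lambda\,(-\kappa,\,-s_j,\,\mathbf e_j),
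$$

where the binary digits of the dyadic number $\lambda\in[1,2)$ encode its remaining fields. This encoding is efficiently invertible, so Lemma 2 applies. The classifier errs on slot $j$ exactly when

$$
v_j>y_j:=\kappa\theta_0+\langle s_j,u\rangle .
$$

*Learner.* Call $\lfloor qt\rfloor\bmod q$ the *residue* of $t\in\mathbb R$. The learner recovers $(pk_j)_{j\in J}$ and returns the following program, or the prior if the sample is malformed. Draw $\theta_0\sim\mathcal N(\mu\Lambda,\Lambda^2)$ and a uniform $z\in\{0,1\}^m$. Then draw the remaining coordinates independently from $\mathcal N(0,\Lambda^2)$, subject to these conditions:

- $u_i$ has residue $(Az)_i$;
- for $j\in J$, $v_j$ has residue $pk_j\,z+\lfloor q(\kappa\theta_0+1/8)\rfloor \bmod q$;
- for $j\notin J$, $v_j$ is unconditioned.

By Eq. 8, each residue has Gaussian probability $(1\pm\mathrm{negl})/q$. Rejection sampling therefore takes $O(q)$ expected trials per coordinate.

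*Type 0.* The matrix $H$ formed by stacking $A$ and all the public keys is uniform. For distinct $z,z'\in\{0,1\}^m$, the vector $H(z-z')$ is uniform, since $z-z'$ has an entry $\pm1$. The expected collision probability of $Hz$ is thus at most $2^{-m}+q^{-(\kappa+L)}$. Bounding KL divergence by chi-square divergence gives

$$
\mathbb E_H\,\mathrm{KL}(Hz\,\|\,\mathrm{Unif})\le q^{\kappa+L}2^{-m}=(q/2^\kappa)^{\kappa+L}. \tag{9}
$$

Since $q$ is polynomially bounded, Markov's inequality shows that this divergence is negligible for all but a negligible fraction of $H$.

Given $\theta_0$, the prescribed residues are a translate of a subvector of $Hz$. By Eqs. 8 and 9, their law has negligible divergence from the law of Gaussian residues. Given the residues, $(u,v)$ has the same law as under the prior. The chain rule now gives both divergence claims. Under the shifted Gaussian, $v_j-y_j\sim\mathcal N(-\mu\kappa\Lambda,\Lambda^2\Delta^2)$, so every slot has loss probability $r$. Pinsker's inequality gives $R(\rho),\hat R(\rho)=r\pm\mathrm{negl}$, and the claim about $\phi^{\rm KL}$ follows from Eq. 2.

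*Type 1.* The matrix $A$ is still uniform. The same argument shows that, except with negligible probability over $A$, the pair $(\theta_0,u)$ is within negligible total variation of its law under the shifted Gaussian. Slots outside $J$ therefore have loss probability $r\pm\mathrm{negl}$.

For $j\in J$, substituting $pk_j=s_j^\top A+\eta_j^\top$ into the prescribed residues gives

$$
v_j-y_j\equiv d:=\frac18+\frac{\eta_j^\top z+\tau}{q}\pmod 1,
$$

where $\tau$ collects the rounding errors and $|\tau|\le\kappa+1$. Both $|\eta_j^\top z|$ and $|\tau|$ are at most $q/32$, so $d\in[1/16,3/16]$.

Condition on $\theta_0,z,u$ and the fractional part of $v_j$. Then $v_j$ lies in $y_j+d+\mathbb Z$, with probabilities proportional to $\varphi$. By Eq. 8, the conditional loss probability is $\sum_{k\ge0}\varphi(y_j+d+k)\pm\mathrm{negl}$. The midpoint rule on a unit interval has error at most one eighth of the integral of $|\varphi''|$ over that interval. Since $\int_{\mathbb R}|\varphi''|\le2/\Lambda^2$,

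$$
\sum_{k\ge0}\varphi(y_j+d+k)\ \ge\ \int_{y_j+d-1/2}^\infty\varphi-\frac1{4\Lambda^2}\ \ge\ \int_{y_j-1/4}^\infty\varphi-\frac1{4\Lambda^2}.
$$

Averaging over $(\theta_0,u)$, slot $j$ has loss probability at least

$$
\Phi\Big(-\frac{\mu\kappa}{\Delta}+\frac1{4\Lambda\Delta}\Big)-\frac1{4\Lambda^2}-\mathrm{negl}\ =\ r+\Omega_\mu(\kappa^{-3}).
$$

Except with negligible probability, $|J|\ge L/2$. For large $\kappa$, we then have $R(\rho)\ge r+\kappa^{-4}\ge r+N^{-\varepsilon}$. Validity for $\mathcal A$ gives $P[\phi<r+N^{-\varepsilon}]\le\delta+\mathrm{negl}$ in type 1, and Lemma 2 transfers this to type 0. $\square$

### B Network Programs

The programs in [21, Eq. 2] have the form $\mathrm{NN}(\cdot\,;\mathrm{NN}(z)+\eta)$, with a standard Gaussian latent $z$ and isotropic Gaussian weight noise $\eta$. We allow threshold units in both networks.

**Proposition 1** (Network Form). *The prior and the programs $\rho_{w,C}$ of Theorem 1 can be efficiently converted to this form. The conversion changes every risk by at most a negligible $\epsilon$. On the instances of Theorem 1, it increases $\mathrm{KL}(\rho\|\pi)$ and $K$ by at most a negligible amount.*

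*Proof.* Write the Boolean circuit for $(\theta,x)\mapsto f_\theta(x)$ using threshold gates with weights in $\{0,\pm1\}$ and half-integer biases. Supply the bits of $\theta$ as the biases $\pm1/2$ of gates with zero incoming weights. Let $\omega(\theta)\in\mathbb R^d$ list all the weights and biases. Perturbing each entry by less than $1/(2d)$ changes no gate value. With noise of standard deviation $1/(2d\kappa)$, all perturbations are this small except with probability $2de^{-\kappa^2/2}$.

The generating network takes the signs of its Gaussian inputs, reduces blocks of $2\kappa$ such bits modulo $q$, runs the original program, and outputs $\omega(\theta)$. We convert the prior in the same way. Each residue has probability $(1\pm2^{-\kappa})/q$, so the laws of $\theta$ change pointwise by factors $1\pm O(p2^{-\kappa})$. This proves the claim about risks. The claim about the divergence follows by data processing.

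Finally, for every $\theta$, the converted prior density is at least $(1-\mathrm{negl})q^{-p}$ times the noise density centered at $\omega(\theta)$. Hence $K\le p\log q+\mathrm{negl}$. $\square$

Given an efficient valid bound for network programs, we may convert $\rho_{w,C}$, apply the bound and add $\epsilon$, returning $1$ on all other programs. The result is an efficient valid bound, to which Theorem 1 applies. Eq. 4 therefore also holds for network programs, with the event $\phi<r'$ replaced by $\phi<r'-\epsilon$.
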